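# A Short Proof of the Hierarchy of Compact Models for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tesch showed that three event-based models for the Resource-Constrained Project Scheduling Problem (RCPSP) have, after linear transformations, equal integer hulls and nested LP-relaxations. We give a short proof of this theorem by rounding all start and end variables at one common random threshold. For feasible instances, we also determine exactly when each inclusion is strict. The same rounding covers strengthened versions of the models. In particular, with cumulative duration inequalities, the relaxation of the start/end model is exactly the image of the relaxation of Tesch's disaggregated position model.

## 1 Introduction

An instance of the *Resource-Constrained Project Scheduling Problem* (RCPSP) consists of a set $\mathcal J$ of $n$ jobs, a set $\mathcal R$ of resources and precedence relations $\mathcal P\subseteq\mathcal J\times\mathcal J$. Job $j$ runs without interruption for $p_j>0$ time units, during which it occupies $r_{jk}\ge0$ of the $R_k$ units of resource $k$. For $(i,j)\in\mathcal P$, job $j$ has to wait until job $i$ is finished. The goal is a schedule of minimum makespan. The instance is *feasible* if $\mathcal P$ is acyclic and $r_{jk}\le R_k$ for all $j,k$.

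Unlike the time-indexed model of Pritsker et al. [7], event-based Mixed-Integer Programming (MIP) models have a size that is independent of the time horizon. Koné et al. [4] introduced an on/off model (OOE) and a start/end model (SEE), the latter with a correction in [1]. Tesch added the disaggregated position model (DP). His main theorem [9, Theorem 1] says that the three models agree on integer solutions, while their relaxations get stronger from OOE to SEE to DP. The proof is in his thesis [8], and a later treatment is in [10]. These proofs substitute the transformations into the models and derive the inequalities family by family.

In this article, we observe instead that the assignment part of a fractional SEE solution is an average of integral assignments. Hence all big-M inequalities of OOE hold at once, and none has to be derived from the inequalities of SEE. The statement on integer hulls then needs just one further inclusion, and both strict inclusions come from exchanging two jobs in a serial schedule.

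The rounding device is classical. It is the monotone coupling of Fréchet [3], and it was used for integrality proofs by Bertsimas et al. [2]. The closest result in scheduling is the integrality of the time-indexed precedence polytope, surveyed by Möhring et al. [5]. Our contribution is its application to the event-based models. The formulations and methods of [1, 4, 8, 10] are reported from memory, without a line-by-line comparison. We therefore write out all models and use no earlier result in the proofs.

## 2 MIP Models

Let $\mathcal V=\{1,\dots,n\}$, $\mathcal V'=\{2,\dots,n+1\}$ and $\mathcal A=\{(v,w)\in\mathcal V\times\mathcal V'\mid v<w\}$. Event $v$ takes place at time $t_v$, and $u_{jv}$ indicates that job $j$ is active between events $v$ and $v+1$. Every model minimizes $t_{n+1}$ and contains the constraints

$$0\le t_1\le\dots\le t_{n+1},\tag{1}$$

$$\sum_{j\in\mathcal J}r_{jk}u_{jv}\le R_k\qquad\forall k\in\mathcal R,\ v\in\mathcal V.\tag{2}$$

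In SEE and DP, $u_{jv}$ abbreviates the respective expression in (16) below. Variables with an index out of range are zero.

The makespan $t_{n+1}$ is treated as an ordinary event time in all three models. The separate makespan inequalities of [4] are discussed in Section 4. As DP has no inequalities from time-window preprocessing, we include none in the other models. The normalization $t_1=0$ may be added throughout.

**On-/Off Event-Based Model (OOE)** [4]. The binary variables are the $u_{jv}$ with $v\in\mathcal V$. With $d_{jv}=u_{jv}-u_{j,v-1}$, the constraints are

$$\sum_{v\in\mathcal V}u_{jv}\ge1\qquad\forall j\in\mathcal J,\tag{3}$$

$$\sum_{a<v}u_{ja}\le(v-1)(1-d_{jv})\qquad\forall j\in\mathcal J,\ v\in\mathcal V,\tag{4}$$

$$\sum_{a\ge v}u_{ja}\le(n-v+1)(1+d_{jv})\qquad\forall j\in\mathcal J,\ v\in\mathcal V,\tag{5}$$

$$\sum_{a\le v}u_{ja}\le v\,(1-u_{iv})\qquad\forall(i,j)\in\mathcal P,\ v\in\mathcal V,\tag{6}$$

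$$p_j(d_{jv}-d_{jw}-1)\le t_w-t_v\qquad\forall j\in\mathcal J,\ (v,w)\in\mathcal A.\tag{7}$$

**Start-/End Event-Based Model (SEE)** [4, 1]. Binary variables $y_{jv}$ and $\bar y_{jw}$ select the start event $v\in\mathcal V$ and the end event $w\in\mathcal V'$ of job $j$. With $S_{jv}=\sum_{a\le v}y_{ja}$ and $E_{jv}=\sum_{a\le v}\bar y_{ja}$, the constraints are

$$S_{jn}=E_{j,n+1}=1\qquad\forall j\in\mathcal J,\tag{8}$$

$$E_{j,v+1}\le S_{jv}\qquad\forall j\in\mathcal J,\ v\in\mathcal V,\tag{9}$$

$$S_{jv}\le E_{iv}\qquad\forall(i,j)\in\mathcal P,\ v\in\mathcal V,\tag{10}$$

$$p_j(y_{jv}+\bar y_{jw}-1)\le t_w-t_v\qquad\forall j\in\mathcal J,\ (v,w)\in\mathcal A.\tag{11}$$

Here (9) is the disaggregated form of the correction in [1].

**Disaggregated Position Model (DP)** [9]. A binary variable $z_{jvw}$ with $(v,w)\in\mathcal A$ selects both events of job $j$ together. The constraints are

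$$\sum_{(a,b)\in\mathcal A}z_{jab}=1\qquad\forall j\in\mathcal J,\tag{12}$$

$$\sum_{(a,b)\in\mathcal A:\,b>v}z_{iab}+\sum_{(a,b)\in\mathcal A:\,a\le v}z_{jab}\le1\qquad\forall(i,j)\in\mathcal P,\ v\in\mathcal V,\tag{13}$$

$$p_j\sum_{v\le a<b\le w}z_{jab}\le t_w-t_v\qquad\forall j\in\mathcal J,\ (v,w)\in\mathcal A.\tag{14}$$

### 2.1 Linear Transformations

Following [9], define $\Psi:(z,t)\mapsto(y,\bar y,t)$ by

$$y_{jv}=\sum_{w>v}z_{jvw},\qquad\bar y_{jw}=\sum_{v<w}z_{jvw}.\tag{15}$$

The maps $\Phi_2:(y,\bar y,t)\mapsto(u,t)$ and $\Phi_1=\Phi_2\circ\Psi$ are given by

$$u_{jv}=S_{jv}-E_{jv}\qquad\text{and}\qquad u_{jv}=\sum_{a\le v<b}z_{jab},\tag{16}$$

respectively. Constraints (1) and (2) depend only on $(u,t)$, so they carry over between the models automatically.

For a model $M$, let $P^M$ be its LP-relaxation, in which the binary variables range over $[0,1]$. Let $X^M\subseteq P^M$ be the set of its mixed-integer solutions, and let $P_I^M=\operatorname{conv}X^M$.

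**Theorem 1** (Tesch [8, 9]). *Every instance satisfies*

$$\Phi_1(P_I^{DP})=\Phi_2(P_I^{SEE})=P_I^{OOE}\qquad\text{and}\qquad\Phi_1(P^{DP})\subseteq\Phi_2(P^{SEE})\subseteq P^{OOE}.$$

**Theorem 2.** *Let the instance be feasible.*

*(a) The first inclusion is strict if and only if the transitive closure of $\mathcal P$ is not a total order.*

*(b) The second inclusion is strict if and only if $n\ge2$.*

Together these statements give the strict hierarchy of [9]. Theorem 2 also identifies the degenerate instances on which a step of the hierarchy collapses.

## 3 Threshold Rounding

An *arrangement* assigns a pair $(s_j,e_j)\in\mathcal A$ to each job $j$ such that $e_i\le s_j$ for all $(i,j)\in\mathcal P$. Times and resources play no role in this definition. The *activity vector* of an arrangement has $u_{jv}=1$ if $s_j\le v<e_j$, and $u_{jv}=0$ otherwise.

The binary solutions of (3)–(6) are exactly the activity vectors. Indeed, for binary $u$, each right-hand side in (4)–(6) is zero or at least the number of terms on the left. So (4) and (5) say that a job is inactive before it is switched on and after it is switched off. With (3), this means that its active events form a nonempty interval. Then (6) says that the interval of $i$ lies before that of $j$.

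**Lemma 1.** *If $y,\bar y\ge0$ satisfy (8)–(10), then there is a random arrangement in which each $s_j$ has distribution $y_j$ and each $e_j$ has distribution $\bar y_j$.*

*Proof.* Draw a single threshold $\theta$ uniformly from $(0,1]$. Let $s_j$ be the first $v$ with $S_{jv}\ge\theta$, and let $e_j$ be the first $w$ with $E_{jw}\ge\theta$. By (8), both exist, with $s_j\in\mathcal V$ and $e_j\in\mathcal V'$. They have the required distributions because

$$s_j\le v\iff\theta\le S_{jv},\qquad e_j\le w\iff\theta\le E_{jw}.\tag{17}$$

Inequality (9) at $v=e_j-1$ gives $s_j<e_j$, and (10) at $v=s_j$ gives $e_i\le s_j$. ∎

### 3.1 Proof of Theorem 1

**From DP to SEE.** Let $(z,t)\in P^{DP}$. By (12), $z_j$ is the distribution of a random pair $s<e$ with marginals $y_j$ and $\bar y_j$. This gives (8) and (9). Inequality (13) reads $1-E_{iv}+S_{jv}\le1$, which is (10). Finally, (14) implies (11), since $\Pr[s=v]+\Pr[e=w]-1\le z_{jvw}$. Thus $\Psi(P^{DP})\subseteq P^{SEE}$, and applying $\Phi_2$ gives the first inclusion.

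**From SEE to OOE.** Let $(y,\bar y,t)\in P^{SEE}$. Lemma 1 yields

$$u_{jv}=\Pr[s_j\le v]-\Pr[e_j\le v]=\Pr[s_j\le v<e_j].$$

So $u$ is an average of activity vectors, and it inherits (3)–(6) and $0\le u\le1$ from them. Moreover, $d_{jv}=y_{jv}-\bar y_{jv}$ for $1\le v\le n+1$. Hence $d_{jv}-d_{jw}\le y_{jv}+\bar y_{jw}$, and (11) implies (7). This is the second inclusion.

**From integral OOE back to DP.** Let $(u,t)\in X^{OOE}$, so that $u$ is the activity vector of an arrangement. Set $z_{js_je_j}=1$ for each $j$, and set all other entries to zero. Then $\Phi_1(z,t)=(u,t)$, and (12) and (13) hold. Inequality (7) at $(s_j,e_j)$ reads $p_j\le t_{e_j}-t_{s_j}$, which gives (14) by (1). Thus $(z,t)\in X^{DP}$.

Since $\Psi$ and $\Phi_2$ preserve integrality, the three steps form a cycle:

$$\Phi_1(X^{DP})\subseteq\Phi_2(X^{SEE})\subseteq X^{OOE}\subseteq\Phi_1(X^{DP}).\tag{18}$$

All these sets are therefore equal. Linear maps commute with convex hulls, so the equalities for the integer hulls follow. ∎

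### 3.2 Proof of Theorem 2

Number the jobs $1,\dots,n$ such that $i<j$ for all $(i,j)\in\mathcal P$. The *serial arrangement* is $(s_j,e_j)=(j,j+1)$. For $q<n$ and $\alpha\in[0,1]$, take it with probability $\alpha$, and otherwise exchange the positions of jobs $q$ and $q+1$. Let $y,\bar y,u$ be the expected start, end and activity indicators. Define the times by

$$t_1=0,\qquad t_q=t_{q+1}=t_{q+2},\qquad t_{j+1}-t_j=p_j\quad(j\ne q,q+1).$$

Then (1) holds, and (2) holds because $\sum_ju_{jv}=1$ and $r_{jk}\le R_k$. By averaging, (3)–(6) and (8)–(10) hold, except possibly for a precedence relation $(q,q+1)$. For $j\ne q,q+1$, the left-hand sides of (7) and (11) are positive only at $(v,w)=(j,j+1)$, where equality holds. So only the jobs $q$ and $q+1$ remain to be examined.

**(a)** If the order is not total, then $(q,q+1)\notin\mathcal P$ for some $q<n$. Take $\alpha=\frac12$. All start and end variables of the two jobs are at most $\frac12$, so (11) holds and $(u,t)\in\Phi_2(P^{SEE})$. In a preimage in $P^{DP}$, job $q$ could use only pairs $q\le a<b\le q+2$, because $u_{qv}=0$ for $v\ne q,q+1$. Then (12) and (14) would give $p_q\le t_{q+2}-t_q=0$, a contradiction.

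If the order is total, the serial arrangement is the only arrangement. By Lemma 1, every point of $\Phi_2(P^{SEE})$ then has binary $u$. It therefore lies in $X^{OOE}=\Phi_1(X^{DP})$.

**(b)** Let $n\ge2$, $q=1$ and $\alpha=\frac23$. At events 1 and 2, job 1 has activities $\frac23,\frac13$ and job 2 has activities $\frac13,\frac23$. If $(1,2)\in\mathcal P$, then (6) reads $\frac13\le\frac13$ for $v=1$, $1\le\frac43$ for $v=2$, and $1\le v$ afterwards. All $d_{1v}$ lie in $[-\frac13,\frac23]$ and all $d_{2v}$ lie in $[-\frac23,\frac13]$, so (7) holds. Thus $(u,t)\in P^{OOE}$.

Suppose that this point has a preimage $(y',\bar y',t)\in P^{SEE}$, and apply Lemma 1 to it. The expectation of $e_1-s_1\ge1$ is $\sum_vu_{1v}=1$, so $e_1=s_1+1$ almost surely. Hence $\bar y'_{12}=y'_{11}=u_{11}=\frac23$. Now (11) gives $p_1/3\le t_2-t_1=0$, a contradiction.

For $n=1$, inequality (3) forces $u_{11}=1$, so $P^{OOE}=X^{OOE}=\Phi_2(X^{SEE})$. ∎

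## 4 Stronger Inequalities

The proof of the hierarchy is now complete. Tesch [8, 10] also strengthens OOE and SEE, and we show how the same rounding applies to strengthened models. Let $SEE^+$ be SEE with (11) replaced by his cumulative duration inequalities

$$p_j\Big(\sum_{a\ge v}y_{ja}+\sum_{b\le w}\bar y_{jb}-1\Big)=p_j(E_{jw}-S_{j,v-1})\le t_w-t_v\qquad\forall j\in\mathcal J,\ (v,w)\in\mathcal A.\tag{19}$$

Let $OOE^+$ be OOE together with any collection of inequalities of the following two types.

**(i)** Linear inequalities in $u$ that hold for all activity vectors.

**(ii)** Inequalities $p_j\,\ell(u)\le t_w-t_v$ with $(v,w)\in\mathcal A$ and $\ell$ affine. On the activity vector of each arrangement, we require $\ell\le1$ if $v\le s_j<e_j\le w$, and $\ell\le0$ otherwise.

Type (i) includes (3)–(6) and the alternating inequalities $u_{ja_1}-u_{ja_2}+\dots+u_{ja_{2m+1}}\le1$ for $a_1<\dots<a_{2m+1}$, see [6, 10]. Type (ii) includes (7) and the choice $\ell=u_{ja}-u_{j,v-1}-u_{jw}$ for $v\le a<w$.

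The makespan inequalities $p_jd_{jv}\le t_{n+1}-t_v$ of [4] are also of type (ii). They cannot be added to OOE in Theorem 1 unless SEE is strengthened too, since the point from Section 3.2(a) violates them for $n=2$.

**Theorem 3.** *For every instance and every choice of $OOE^+$, Theorem 1 holds with $SEE^+$ and $OOE^+$ in place of SEE and OOE. Moreover,*

$$\Psi(P^{DP})=P^{SEE^+},$$

*so the first inclusion becomes an equality. The second inclusion is strict for three jobs of unit length without resources or precedence relations.*

*Proof.* Every random pair satisfies $\Pr[v\le s,\ e\le w]\ge\Pr[e\le w]-\Pr[s<v]$. Hence (14) implies (19), and $\Psi(P^{DP})\subseteq P^{SEE^+}$ as in Section 3.1.

Conversely, let $(y,\bar y,t)\in P^{SEE^+}$. Let $z_j$ be the distribution of the pair $(s_j,e_j)$ constructed in Lemma 1. Then $\Psi(z,t)=(y,\bar y,t)$, equation (12) holds, and (13) is (10). By (17),

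$$\Pr[v\le s_j,\ e_j\le w]=\Pr[S_{j,v-1}<\theta\le E_{jw}]=\max\{0,\,E_{jw}-S_{j,v-1}\}.\tag{20}$$

By (1) and (19), this is at most $(t_w-t_v)/p_j$, which is (14). So $(z,t)\in P^{DP}$.

As before, $u$ is the expected activity vector, so it satisfies all inequalities of type (i). For type (ii), taking expectations bounds $\ell(u)$ by the probability (20), and hence by $(t_w-t_v)/p_j$. Thus $\Phi_2(P^{SEE^+})\subseteq P^{OOE^+}$. Since $X^{OOE^+}\subseteq X^{OOE}$, the cycle (18) closes for the strengthened models as well.

For the three unit jobs, take $u\equiv\frac12$ and $t=(0,0,1,1)$. The vector $u$ is the average of two activity vectors in two ways. In the first, all jobs get the pair $(1,2)$ or all get $(2,4)$. In the second, all get $(1,3)$ or all get $(3,4)$. So type (i) holds, and $\ell(u)\le1$ in type (ii). This suffices unless $(v,w)$ is $(3,4)$ or $(1,2)$, where the first and the second representation, respectively, give $\ell(u)\le0$. Hence $(u,t)\in P^{OOE^+}$.

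In DP, these times force $z_{j12}=z_{j34}=0$. Every other pair makes job $j$ active at event 2, so $u_{j2}=1$. Therefore $(u,t)\notin\Phi_1(P^{DP})=\Phi_2(P^{SEE^+})$. ∎

Read as an inclusion of images, the strict advantage of DP over SEE is thus due to the weak form (11) of the duration inequalities alone. With (19), the start/end model attains the LP bound of DP with $O(n^2)$ instead of $O(n^3)$ variables.
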